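# Minimal-Order Distributed Dynamic Compensators for Adaptive Output Consensus with a Neutrally Stable Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed dynamic compensator of Li and Wang turns relative output measurements into a local reference whose first $r$ derivatives are known exactly. For a leader of order $\nu$ it has $\nu(r+1)$ states. We determine how many states a linear compensator needs for this task, for a known neutrally stable leader with scalar output and a fixed leader-rooted digraph. If identical copies of a time-invariant compensator must work on every such digraph, the least order is $\max\{r+1,\nu+1+\lfloor r/2\rfloor\}$. If the design may depend on the digraph, order $\max\{r+1,\nu+\lceil r/2\rceil\}$ suffices, and it is necessary for every agent that lies on no directed cycle. With periodic gains and a common clock, the least order that works on every such digraph is $\nu+1$, for all $r\ge1$. Each construction yields global adaptive output consensus of heterogeneous parametric strict-feedback agents, with no small gain condition on the tracking controllers.

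## I. Introduction

Output consensus of heterogeneous agents is usually obtained in two layers. Local compensators agree on a trajectory, and each agent tracks its own compensator [2], [3]. When only physical outputs can be exchanged, the two layers form a feedback loop. This loop was treated by small gain conditions in [4], and by small gain and low gain designs for linear agents in [5].

Li and Wang [1] removed the small gain condition for nonlinear agents with unknown parameters. They give an agent of order $r$ a chain of $r+1$ copies of the leader model. The network signal enters at the far end of the chain, so the reference and its first $r$ derivatives are functions of the compensator state. Any tracking controller can then be attached. The price is an order of $\nu(r+1)$ and a gain computed from the spectrum of an expanded graph.

This note asks how many of those states are necessary. The lowest general order we know of for exact derivatives is $\nu+r$. It appears for a single loop in the filters of [6], which use one auxiliary zero for each additional unit of relative degree. Minimal orders in output regulation are studied in [7], [8], without a derivative requirement. The sliding mode observers of [9] estimate derivatives of the leader's output, but they exchange an observer variable.

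We show that a derivative costs half a state, until the trivial bound $r+1$ takes over. Under the assumptions of [1], our results for linear compensators are as follows.

- The least order of a time-invariant compensator whose copies work on every leader-rooted digraph is
$$n^\star(r)=\max\{r+1,\ \nu+1+\lfloor r/2\rfloor\}.$$
The optimal compensators for different $r$ can be mixed freely.
- On a known digraph, time-invariant compensators of order
$$n^\circ(r)=\max\{r+1,\ \nu+\lceil r/2\rceil\}$$
suffice, and this is optimal for every agent on no directed cycle. We also find the least total order when the weights are symmetric within each strongly connected component and all agent orders are below $2\lfloor\nu/2\rfloor$.
- With a common clock, a periodic compensator of order $\nu+1$ supplies all derivatives on every leader-rooted digraph. Order $\nu$ cannot supply even one.
- For agents with known parameters, the first bound extends to nonlinear controllers. Among graph-independent, time-invariant $C^1$ laws with no direct feedthrough of the network signal and a locally exponentially stable equilibrium, the least order is $\max\{1,\nu+1-\lceil r/2\rceil\}$.

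Several ingredients are borrowed. The condition $\operatorname{Re}L\ge-1/2$ below is a form of the weak coupling condition of Proskurnikov and Mazo [10]. Low gain tuning of residues goes back to Davison [11]. The moment matching of truncated tridiagonal matrices is that of Gauss quadrature [12]. Stabilizing undamped nodes through damped ones is studied in [13], and the periodic design uses the idea of generalized hold functions [14]. The tracking controller is that of [15].

Section II states the problem and four lemmas. Section III contains the compensators, the lower bounds and the closed-loop analysis. Section IV gives an example.

***Notation.*** The imaginary unit is $\mathrm j$, the $k$th unit vector is $e_k$, and $\mathbf 1$ is the vector of ones. A polynomial is Hurwitz if its roots have negative real parts. A matrix is positive stable if its eigenvalues have positive real parts.

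## II. Problem Formulation and Preliminaries

As in [1], agent $i=1,\dots,N$ has order $r_i\ge1$ and dynamics
$$
\begin{aligned}
\dot x_{i,l}&=x_{i,l+1}+\psi_{i,l}(x_{i,1},\dots,x_{i,l})^T\theta_i,\quad l<r_i,\\
\dot x_{i,r_i}&=u_i+\psi_{i,r_i}(x_i)^T\theta_i,\qquad y_i=x_{i,1}.
\end{aligned}\tag{1}
$$
The functions $\psi_{i,l}$ are known and smooth, $\theta_i$ is an unknown constant vector, and the agent measures $x_i$. The leader is
$$\dot x_0=Ax_0,\qquad y_0=Cx_0,\qquad x_0\in\mathbb R^\nu,\ y_0\in\mathbb R,\tag{2}$$
with $(A,C)$ known and detectable. The digraph is fixed and has weights $a_{ij}\ge0$ with $a_{ii}=0$. Here $a_{ij}>0$ means that agent $i$ receives $y_j$, and index $0$ denotes the leader.

**Assumption 1.** The eigenvalues of $A$ are semisimple and lie on the imaginary axis.

**Assumption 2.** Every agent can be reached from the leader along a directed path.

By Assumption 1, $(A,C)$ is observable. Since $y_0$ is scalar, the roots $\mathrm j\omega_1,\dots,\mathrm j\omega_\nu$ of $\chi(s)=\det(sI-A)$ are distinct. Put
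$$d_i=\sum_{j=0}^Na_{ij},\qquad P=[a_{ij}/d_i]_{i,j=1}^N,\qquad M=I-P.$$
The only network signal used by agent $i$ is
$$v_i=\frac1{d_i}\sum_{j=0}^Na_{ij}(y_j-y_i),\qquad\text{so that}\quad v=-M(y-y_0\mathbf 1).$$

A *compensator of order $n_i$* is a real system
$$\dot\eta_i=F_i\eta_i+G_iv_i,\qquad \hat y_i=H_i\eta_i,\qquad\eta_i\in\mathbb R^{n_i}.\tag{3}$$
Its coefficients are either constant or smooth and periodic, with one period for all agents. Define $H_i^{[0]}=H_i$ and $H_i^{[l+1]}=\dot H_i^{[l]}+H_i^{[l]}F_i$. For $r\ge1$, we call (3) an *$r$-compensator* if $H_i^{[l]}G_i\equiv0$ for $0\le l<r$. In that case, for every input,
$$\hat y_i^{(l)}=H_i^{[l]}\eta_i,\qquad 0\le l\le r.\tag{4}$$

Let $\hat e=y-\hat y$, and let $\mathbf F,\mathbf G,\mathbf H$ be the block diagonal matrices formed from (3). Then
$$\dot\eta=(\mathbf F-\mathbf GM\mathbf H)\eta+\mathbf GM(y_0\mathbf 1-\hat e).\tag{5}$$
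A family of compensators is *admissible* on a digraph if the unforced system (5) is exponentially stable and, when $\hat e=0$, all $\hat y_i-y_0$ tend to zero for all $\eta(0)$ and $x_0(0)$. A compensator is *universal* if its identical copies are admissible on every digraph satisfying Assumption 2, for every $N$.

**Problem 1.** Find the least order of a universal $r$-compensator, and of admissible $r_i$-compensators on a given digraph.

**Remark 1.** The compensators of [1] form an admissible family of time-invariant $r_i$-compensators of orders $\nu(r_i+1)$. Admissibility and (4) are the two properties on which the controller design there relies.

In the time-invariant case write
$$a_i(s)=\det(sI-F_i),\qquad L_i(s)=H_i(sI-F_i)^{-1}G_i=b_i(s)/a_i(s).$$
Then (3) is an $r$-compensator exactly when $L_i=O(s^{-r-1})$ at infinity. The characteristic polynomial of (5) is
$$\det\big(\operatorname{diag}(a_i)+\operatorname{diag}(b_i)M\big).\tag{6}$$

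**Lemma 1.** Under Assumption 2, the spectral radius of $P$ is less than one. The matrix $I-ZP$ is nonsingular for every diagonal $Z$ with entries of modulus at most one, and $DM$ is positive stable for every positive diagonal $D$. The same holds for principal submatrices.

**Proof.** The matrix $P$ is substochastic, and every state of the associated Markov chain can reach the absorbing state $0$. Hence $P^k\to0$. Entrywise domination gives $(ZP)^k\to0$, and likewise for principal submatrices. Finally, for $\operatorname{Re}z\ge0$ we have $zI+DM=(zI+D)(I-ZP)$ with $Z=(zI+D)^{-1}D$. ∎

**Lemma 2.** A time-invariant family is admissible if and only if (6) is Hurwitz and every $\mathrm j\omega_k$ is a pole of every $L_i$.

**Proof.** Assume that (6) is Hurwitz. By linearity it suffices to consider $y_0=e^{\mathrm j\omega_kt}$.

If the family is admissible, the steady state $\pi e^{\mathrm j\omega_kt}$ of (5) satisfies $\mathbf H\pi=\mathbf 1$. Thus $v=0$ and $F_i\pi_i=\mathrm j\omega_k\pi_i$, so $a_i(\mathrm j\omega_k)=0$. Also $b_i(\mathrm j\omega_k)\ne0$, since otherwise a row in (6) vanishes at $\mathrm j\omega_k$.

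Conversely, let $\pi_i$ be an eigenvector of $F_i$ for $\mathrm j\omega_k$. Stability forces $H_i\pi_i\ne0$, so we may take $H_i\pi_i=1$. Then $\pi e^{\mathrm j\omega_kt}$ solves (5) with zero tracking error, and it attracts all solutions. ∎

**Lemma 3.** Let $d=\chi_0q+b$ be Hurwitz of degree $n$, where all polynomials are real, $\chi_0$ is nonconstant with only imaginary roots, and $\deg b\le n-r-1$. Then $\deg q\ge r/2$.

**Proof.** Moving imaginary roots of $q$ into $\chi_0$, we may assume that $q$ has none. Let $m=\deg q<n$. We have $\chi_0(-s)=\sigma\chi_0(s)$ with $\sigma=\pm1$. Hence
$$f(s):=d(s)q(-s)-\sigma d(-s)q(s)=b(s)q(-s)-\sigma b(-s)q(s)$$
has degree at most $n-r-1+m$. It is not zero, because $d(s)$ is coprime to $d(-s)$ and cannot divide $q$.

Let $\vartheta(\omega)$ be a continuous argument of $d(\mathrm j\omega)q(-\mathrm j\omega)$. Its net increase over the real line is at least $(n-m)\pi$. Therefore $e^{2\mathrm j\vartheta(\omega)}=\sigma$ at no fewer than $n-m-1$ points, and $f(\mathrm j\omega)=0$ at each of them. This gives $n-m-1\le n-r-1+m$. ∎

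**Lemma 4.** Let $L_i=b_i/(\chi q_i)$ be real and strictly proper, with $q_i$ monic and Hurwitz. Let $c_{ik}$ be its residue at $\mathrm j\omega_k$. Suppose that $\operatorname{diag}_i(c_{ik})M$ is positive stable for every $k$. Then, for all small $\varepsilon>0$, realizations of $\varepsilon L_i$ with $a_i=\chi q_i$ are admissible.

**Proof.** As $\varepsilon\to0$, exactly $N$ roots of (6) tend to each $\mathrm j\omega_k$, and the others tend to roots of the $q_i$. Substitute $s=\mathrm j\omega_k+\varepsilon z$ in (6) and divide by $\varepsilon^N$. The result converges locally uniformly to a nonzero multiple of $\det(zI+\operatorname{diag}_i(c_{ik})M)$. So those $N$ roots have negative real parts for small $\varepsilon$. All $c_{ik}$ are nonzero, and Lemma 2 applies. ∎

## III. Main Results

### A. A minimal graph-independent compensator

**Theorem 1.** Under Assumption 1, the least order of a universal time-invariant $r$-compensator is $n^\star(r)$. Moreover, there are $r$-compensators $\Sigma_r$ of this order such that every family $\Sigma_{r_1},\dots,\Sigma_{r_N}$ is admissible on every digraph satisfying Assumption 2.

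**Proof.** ***Step 1: construction for $r<2\nu$.*** The matrix $A$ is similar to a real skew-symmetric matrix with simple spectrum. Orthonormalizing the Krylov sequence of a real cyclic vector turns the latter into a skew-symmetric tridiagonal matrix $J$ whose subdiagonal entries are nonzero. An eigenvector of a tridiagonal matrix with nonzero sub- and superdiagonal entries cannot vanish at either end. The spectral theorem therefore gives
$$e_1^T(sI-J)^{-1}e_1=\sum_{k=1}^\nu\frac{c_k}{s-\mathrm j\omega_k},\qquad c_k>0.$$

For $1\le m\le\nu$, let $J_m$ be the leading $m\times m$ block of $J$, and put $Q_m=J_m-e_me_m^T$. If $Q_mx=\lambda x$ with $x\ne0$, then $\|x\|^2\operatorname{Re}\lambda=-|x_m|^2<0$. So $q_m(s)=\det(sI-Q_m)$ is Hurwitz. Define
$$R_m(s)=e_1^T(sI-J)^{-1}e_1-e_1^T(sI-Q_m)^{-1}e_1.\tag{7}$$

The numbers $e_1^TJ^le_1$ and $e_1^TQ_m^le_1$ are sums over closed walks of length $l$ from node $1$ of a path. A walk that distinguishes the two matrices must reach node $m$, use the loop there or go beyond it, and return. Its length is at least $2m-1$. Hence the two numbers agree for $l\le2m-2$, and
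$$R_m=O(s^{-2m}).$$
For $r<2\nu$, take $m=\lfloor r/2\rfloor+1$ and $R=R_m$. Then $R=O(s^{-r-1})$, and its denominator $\chi q_m$ has degree $\nu+m=n^\star(r)$.

***Step 2: construction for $r\ge2\nu$.*** By Step 1, $R_\nu=\kappa/(\chi q_\nu)$ for a constant $\kappa\ne0$. For $\delta>0$, let $p_\delta$ be the monic polynomial of degree $\nu$ with
$$p_\delta(\mathrm j\omega_k)(1+\delta\mathrm j\omega_k)^{r+1-2\nu}=q_\nu(\mathrm j\omega_k),\qquad k=1,\dots,\nu.$$
It is real and tends to $q_\nu$ as $\delta\to0$, so it is Hurwitz for small $\delta$. Take
$$R=\frac{\kappa}{\chi(s)p_\delta(s)(1+\delta s)^{r+1-2\nu}}.$$
Its degree and its relative degree equal $r+1=n^\star(r)$. Its residues at the points $\mathrm j\omega_k$ are still $c_k$.

***Step 3: admissibility.*** In both cases $R=\sum_kc_k/(s-\mathrm j\omega_k)-W(s)$, with $W$ stable and strictly proper. Choose $\varepsilon>0$ such that $\varepsilon\operatorname{Re}W\le1/2$ on $\operatorname{Re}s\ge0$. Let $\Sigma_r$ be the companion realization of $L=\varepsilon R=b/a$ with the denominator given above. Then
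$$\operatorname{Re}L(s)\ge-\tfrac12\qquad(\operatorname{Re}s\ge0,\ \chi(s)\ne0).\tag{8}$$
Together with $b(\mathrm j\omega_k)\ne0$, this shows that $a+b$ is Hurwitz and that $T=b/(a+b)$ satisfies $|T|\le1$ on $\operatorname{Re}s\ge0$. For any family of these compensators, (6) equals
$$\prod_i(a_i+b_i)\cdot\det\big(I-\operatorname{diag}(T_i)P\big).$$
It is Hurwitz by Lemma 1, and Lemma 2 gives admissibility.

***Step 4: universality forces positive realness.*** Let $L=b/a$ belong to a universal $r$-compensator of order $n$. Lemma 2 with $N=1$ shows that $a+b$ is Hurwitz and that every $\mathrm j\omega_k$ is a pole of $L$. In particular $b\ne0$, so $n\ge r+1$.

Consider a directed ring of $N\ge2$ agents, each giving weight $p\in(0,1)$ to its predecessor and $1-p$ to the leader. Then (6) is
$$\prod_{l=1}^N\big(a+b-pe^{2\pi\mathrm jl/N}b\big).$$
As $p$ and $N$ vary, we see that on $\operatorname{Re}s>0$ the function $T=b/(a+b)$ omits a dense subset of $\{|z|>1\}$. It is analytic and nonconstant, so its image is open. Hence $|T|<1$ there, and
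$$L+\frac12=\frac{1+T}{2(1-T)}$$
is positive real. Consequently $L$ has no poles with $\operatorname{Re}s>0$, and each imaginary pole $\mathrm j\omega$ is simple with residue $c_\omega>0$.

***Step 5: counting stable poles.*** Let $q$ be the monic polynomial whose roots are the poles of $L$ with $\operatorname{Re}s<0$, counted with multiplicity. Put $m=\deg q$, so that $n\ge\nu+m$. It remains to exclude $r\ge2m$. We use the fact that the residues of a rational function that is $O(s^{-2})$ sum to zero.

If $m=0$, this fact applied to $L$ contradicts $c_\omega>0$. If $m\ge1$ and $r\ge2m$, write $q=(s+\alpha)g(s)$ with $\operatorname{Re}\alpha>0$. The function
$$L(s)\,q(s)\,\overline{g(-\bar s)}$$
is $O(s^{-2})$ and has only imaginary poles. Hence
$$\sum_\omega c_\omega(\mathrm j\omega+\alpha)|g(\mathrm j\omega)|^2=0.$$
Every term has positive real part, which is a contradiction. Thus $m\ge\lfloor r/2\rfloor+1$. ∎

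**Remark 2.** Formula (7) explains the factor one half. It subtracts a damped ladder of length $m$ from a lossless one. The difference becomes visible only after a signal has travelled to the damper and back.

**Remark 3.** Semisimplicity in Assumption 1 cannot be dropped. For $\chi=s^\nu$ and $N=1$, tracking forces $s^\nu$ to divide $a$. All coefficients of the Hurwitz polynomial $a+b$ are nonzero, so $\deg b\ge\nu-1$ and $n\ge\nu+r$.

### B. Compensators for a known graph

A *component* will mean a strongly connected component $S$ of the digraph on the agents. Put $r_S=\min_{i\in S}r_i$. After reordering, $M$ is block triangular, with a diagonal block $M_S$ for each component.

**Theorem 2.** Let Assumptions 1 and 2 hold, fix the digraph, and consider families of time-invariant $r_i$-compensators.

(a) There is an admissible family with $n_i=n^\circ(r_i)$ for all $i$.

(b) Every admissible family satisfies $n_i\ge r_i+1$ and, for every component $S$,
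$$\sum_{i\in S}n_i\ge|S|\nu+\lceil r_S/2\rceil.\tag{9}$$
In particular, $n_i\ge n^\circ(r_i)$ if agent $i$ lies on no directed cycle.

(c) Suppose that $a_{ij}=a_{ji}$ whenever $i$ and $j$ are in the same component, and that all $r_i<2\lfloor\nu/2\rfloor$. Then some admissible family attains equality in (9) for every $S$.

**Proof.** (a) For each $r$ we construct real functions $b/(\chi q)=O(s^{-r-1})$, with $q$ Hurwitz and $\deg(\chi q)=n^\circ(r)$, whose residues at the points $\mathrm j\omega_k$ are arbitrarily close to fixed positive numbers. Since positive stability is an open condition, Lemmas 1 and 4 then prove (a).

The function $R$ of Theorem 1 serves whenever $n^\circ(r)=n^\star(r)$. The remaining case is $r=2m$ with $1\le m\le\nu-1$, where $n^\circ(r)=\nu+m$. By Rolle's theorem, the roots of $\chi'$ are imaginary and strictly interlace those of $\chi$.

Suppose that $\nu$ or $m$ is even. Then $\chi'=p_1p_2$ with $p_1$ real and monic of degree $m$. For $\gamma>0$ take
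$$L^\gamma(s)=\frac{(-1)^mp_2(s)}{\chi(s)\,p_1(s+\gamma)}.\tag{10}$$
Its relative degree is $2m+1$. As $\gamma\to0$, its residue at $\mathrm j\omega_k$ tends to
$$(-1)^mp_1(\mathrm j\omega_k)^{-2}=|p_1(\mathrm j\omega_k)|^{-2}>0.$$

Suppose that $\nu$ and $m$ are both odd, so that $m\le\nu-2$. Let $\pm\mathrm j\varpi$ be the roots of $\chi'$ nearest to zero. Write $\chi'=(s^2+\varpi^2)p_1p_2$ with $p_1$ real and monic of degree $m-1$, and take
$$L^\gamma(s)=\frac{\gamma-s}{\gamma+s}\cdot\frac{p_2(s)}{\chi(s)\,p_1(s+\gamma)}.$$
The relative degree is again $2m+1$. At $s=\mathrm j\omega_k$, the first factor equals $1$ if $\omega_k=0$ and tends to $-1$ otherwise. By interlacing, this is the sign of $\varpi^2-\omega_k^2$. The residue therefore tends to $|\varpi^2-\omega_k^2|^{-1}|p_1(\mathrm j\omega_k)|^{-2}>0$.

(b) By Lemma 2, $\chi$ divides $a_i$ and $b_i\ne0$. The latter gives $n_i\ge r_i+1$. The factor of (6) belonging to $S$ is Hurwitz. Expanding its determinant by rows gives
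$$\prod_{i\in S}a_i+b=\chi^{|S|}q+b,\qquad \deg b\le\sum_{i\in S}n_i-r_S-1.$$
Lemma 3 yields (9).

(c) Fix $S$. Number its agents so that $r_1=r_S$ and every initial segment $\{1,\dots,l\}$ is connected. We first find $B=\operatorname{diag}(\beta_i)>0$ such that no eigenvector of $BM_S$ has first entry zero.

We argue by induction on the leading blocks, starting from $\beta_1=1$. Write
$$M_l=\begin{bmatrix}M_{l-1}&-w\\ *&1\end{bmatrix},\qquad w\ge0,\ w\ne0,$$
and temporarily put $\beta_l=0$. An eigenvector of $B_lM_l$ with nonzero eigenvalue is an eigenvector of $B_{l-1}M_{l-1}$ extended by zero, so its first entry is nonzero. The kernel is spanned by $(M_{l-1}^{-1}w,1)$. This vector is positive, because the Neumann series of $M_{l-1}^{-1}$ is entrywise positive by connectedness. Thus $(B_lM_l,e_1^T)$ is observable. It remains so for small $\beta_l>0$, which completes the induction.

Give agent $1$ a function from part (a) with $\operatorname{Re}c_{1k}>0$ for all $k$. Its order is $\nu+\lceil r_S/2\rceil$. Give each other agent of $S$
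$$L_i=\frac{\beta_i}{\chi(s)}\quad(\nu\text{ even}),\qquad L_i=\frac{\beta_i(s+\delta)}{\chi(s)}\quad(\nu\text{ odd}).$$
These have order $\nu$ and relative degree $2\lfloor\nu/2\rfloor\ge r_i+1$.

First let $\omega_k\ne0$ and $\delta=0$. By the parity of $\chi'$, we have $c_{ik}=\beta_ic$ for $i\ne1$, with $c$ imaginary and nonzero. The matrix $K=\operatorname{diag}(d_i)M_S$ is symmetric, and it is positive definite by Lemma 1. If $\operatorname{diag}_i(c_{ik})M_Sx=\lambda x$ with $x\ne0$, then $\lambda\ne0$ and
$$x^*Kx\,\operatorname{Re}(1/\lambda)=d_1|x_1|^2\operatorname{Re}(1/c_{1k}).$$
If $x_1=0$, then $BM_Sx=(\lambda/c)x$, contrary to the choice of $B$. Hence $\operatorname{Re}\lambda>0$, and this persists for small $\delta>0$.

If $\omega_k=0$, then $\nu$ is odd, $c_{1k}>0$, and $c_{ik}=\beta_i\delta/\chi'(0)>0$ for $i\ne1$. Lemma 1 gives positive stability. All diagonal blocks of $\operatorname{diag}_i(c_{ik})M$ are thus positive stable, and Lemma 4 applies. ∎

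### C. A periodic compensator

The dependence on $r$ disappears if the agents measure and correct at different times.

**Theorem 3.** Under Assumption 1, there is a universal periodic compensator of order $\nu+1$ that is an $r$-compensator for every $r$. Its copies run on a common clock. No periodic $1$-compensator of order at most $\nu$ is admissible for $N=1$.

**Proof.** ***Step 1: construction.*** Choose a period $\Delta>0$ such that the eigenvalues $\phi_k=e^{\mathrm j\omega_k\Delta}$ of $\Phi=e^{A\Delta}$ are distinct. Let $w_k$ be the eigenvectors of $A$ with $Cw_k=1$. Put
$$\delta=e^{-\Delta},\qquad\varepsilon=\frac{1-\delta}{\nu(1+\delta)},\qquad g_0=\varepsilon\sum_k(\phi_k-\delta)w_k\in\mathbb R^\nu.$$
Let $\varphi_1,\varphi_2\ge0$ be smooth functions of integral one, supported in $(0,\Delta/2)$ and $(\Delta/2,\Delta)$ respectively. By observability, $\Gamma=\int\varphi_1(t)e^{A^Tt}C^TCe^{At}dt$ is invertible. On $[0,\Delta]$ define
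$$\kappa(t)=\varphi_1(t)e^{-t}C\Gamma^{-1}e^{A^Tt}C^T,\qquad g(t)=\varphi_2(t)e^te^{A(t-\Delta)}g_0,$$
and extend both periodically. The compensator is
$$\dot\xi_i=A\xi_i+g(t)z_i,\qquad\dot z_i=-z_i+\kappa(t)v_i,\qquad\hat y_i=C\xi_i.\tag{11}$$

Here $H^{[l]}=[CA^l,\ h_l(t)]$, with $h_0=0$ and $h_{l+1}=CA^lg+\dot h_l-h_l$. Each $h_l$ vanishes outside the support of $g$. Hence $H^{[l]}G=h_l\kappa\equiv0$ for all $l$.

***Step 2: admissibility.*** When $\hat e=0$, the choice $\xi_i=x_0$, $z_i=0$ is a solution. It therefore suffices to prove stability of the unforced network.

During the first half period, $v_i(t)=-Ce^{At}\sum_jM_{ij}\xi_j(0)$. Since $\int_0^\Delta\kappa(t)e^tCe^{At}dt=C$, during the second half period
$$z_i(t)=e^{-t}\sigma_i,\qquad\sigma_i=z_i(0)-C\sum_jM_{ij}\xi_j(0).$$
Thus $\xi_i(\Delta)=\Phi\xi_i(0)+g_0\sigma_i$ and $z_i(\Delta)=\delta\sigma_i$. Triangularizing $M$, we see that each Floquet multiplier $\lambda$ satisfies
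$$\lambda\xi=\Phi\xi+g_0\sigma,\qquad\lambda z=\delta\sigma,\qquad\sigma=z-\mu C\xi$$
for some $(\xi,z)\ne0$ and some eigenvalue $\mu$ of $M$.

Suppose that $|\lambda|\ge1$. If $\sigma=0$, then $z=0$ and $\xi$ is an eigenvector of $\Phi$ with $C\xi=0$, which is impossible. So $\sigma\ne0$. Expanding the first equation in the basis $w_k$ shows that $\lambda\ne\phi_k$ for all $k$. Eliminating $\xi$ and $z$ gives
$$-\frac1\mu=\varepsilon\sum_k\left(\frac1{1-\phi_k/\lambda}-\frac1{1-\delta/\lambda}\right).$$
The real part of the right side is at least $\varepsilon\nu\big(\frac12-\frac1{1-\delta}\big)=-\frac12$. But $|\mu-1|<1$ by Lemma 1, so the real part of the left side is less than $-\frac12$. Hence all multipliers lie in the open unit disk.

***Step 3: lower bound.*** Let a $1$-compensator $(F,G,H)$ of any period be admissible for $N=1$. For $y_0=e^{\mathrm j\omega_kt}$, the steady state is $\pi_k(t)e^{\mathrm j\omega_kt}$ with $\pi_k$ periodic. The periodic function $H\pi_k-1$ tends to zero, so it vanishes. Thus $v=0$, and these $\nu$ steady states solve $\dot\eta=F\eta$. They are linearly independent because their outputs are. Hence $n\ge\nu$.

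If $n=\nu$, the monodromy matrix of $F$ has determinant of modulus one. Since $HG\equiv0$, we have $\operatorname{tr}(F-GH)=\operatorname{tr}F$. By Liouville's formula, the monodromy matrix of $F-GH$ has the same determinant. This contradicts exponential stability. ∎

### D. Adaptive controller design

We use the tuning function controller of [15, Ch. 4] and drop the agent index. Put $Y_l=H^{[l]}\eta$ for $0\le l\le r$. By (4), $\dot Y_l=Y_{l+1}$ for $l<r$. Starting from $\alpha_0=Y_0$, $\zeta_0=0$ and $\tau_0=0$, define for $l=1,\dots,r$
$$\zeta_l=x_l-\alpha_{l-1},\qquad \Psi_l=\psi_l-\sum_{k=1}^{l-1}\frac{\partial\alpha_{l-1}}{\partial x_k}\psi_k,\qquad\tau_l=\tau_{l-1}+\Psi_l\zeta_l,$$
$$
\begin{aligned}
\alpha_l={}&-\zeta_{l-1}-\zeta_l-\Psi_l^T\hat\theta+\sum_{k=1}^{l-1}\frac{\partial\alpha_{l-1}}{\partial x_k}x_{k+1}+\sum_{k=0}^{l-1}\frac{\partial\alpha_{l-1}}{\partial Y_k}Y_{k+1}\\
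&+\frac{\partial\alpha_{l-1}}{\partial\hat\theta}\tau_l+\sum_{k=1}^{l-1}s_{kl}\zeta_k,\qquad\text{where } s_{kl}=\frac{\partial\alpha_{k-1}}{\partial\hat\theta}\Psi_l.
\end{aligned}
$$
The control and update laws are
$$u=\alpha_r,\qquad\dot{\hat\theta}=\tau_r.\tag{12}$$
With $\tilde\theta=\hat\theta-\theta$ and $\zeta_{r+1}=0$, substitution in (1) gives
$$\dot\zeta_l=-\zeta_{l-1}-\zeta_l+\zeta_{l+1}-\Psi_l^T\tilde\theta+\sum_{k<l}s_{kl}\zeta_k-\sum_{k>l}s_{lk}\zeta_k.\tag{13}$$

### E. Stability analysis

**Theorem 4.** Let Assumptions 1 and 2 hold. Equip the agents (1) with the controllers (12) and any admissible family of $r_i$-compensators, such as those of Theorems 1–3. For all parameters and initial states, the closed-loop solution exists for all $t\ge0$, all signals are bounded, and $y_i-y_0\to0$ for every $i$.

**Proof.** The argument follows [1]. For each agent put $V=\frac12\|\zeta\|^2+\frac12\|\tilde\theta\|^2$. The skew-symmetric terms of (13) cancel, and (12) gives $\dot V=-\|\zeta\|^2$. Hence $\zeta$ and $\hat\theta$ are bounded on the maximal interval of existence.

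The entries of $\hat e$ are the variables $\zeta_1$ of the agents, and $y_0$ is bounded. By (5), $\eta$ is bounded, and so is every $Y_l$. The relations $x_l=\zeta_l+\alpha_{l-1}$ then bound $x_1,\dots,x_r$ and $u$ in turn. The solution is therefore global.

Now $\zeta\in\mathcal L_2$ and $\dot\zeta$ is bounded, so $\hat e\to0$ by Barbalat's lemma. The response of the exponentially stable system (5) to $\hat e$ also tends to zero. Admissibility gives $\hat y_i-y_0\to0$, and hence $y_i-y_0\to0$. ∎

The lower bound of Theorem 1 also constrains controllers that contain no separate compensator.

**Corollary 1.** Let Assumption 1 hold, and fix an agent (1) of order $r$ with known $\theta$. Consider time-invariant $C^1$ laws
$$u=h(x,\xi),\qquad\dot\xi=f(x,\xi,v)$$
for which the controlled agent has an equilibrium with $v=y=0$. Require the following of identical copies on every digraph satisfying Assumption 2:

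(i) when $x_0=0$, this equilibrium is locally exponentially stable;

(ii) $y_i-y_0\to0$ whenever the agents start near it and $x_0(0)$ is small.

Then the least dimension of $\xi$ is $\max\{1,\nu+1-\lceil r/2\rceil\}$. It is attained by a law that achieves tracking globally.

**Proof.** The stated number equals $n^\star(r)-r$.

The linearization of the controlled agent, from $v$ to $y$, is an $r$-compensator of order $r+\dim\xi$. Indeed, $y,\dots,y^{(r-1)}$ depend only on $x$, and $v$ enters only $\dot\xi$. By (i), the linearized network is exponentially stable [16, Ch. 4].

Start the agents at the equilibrium and the leader at $\epsilon\bar x_0$. Since the Jacobian is Hurwitz and the leader is bounded, the deviation is $O(\epsilon)$ uniformly in $t$. The nonlinear remainder is then $o(\epsilon)$. By variation of constants, the deviation divided by $\epsilon$ converges uniformly on $[0,\infty)$ to the linear response. By (ii), the linear tracking error is a uniform limit of functions that tend to zero, so it tends to zero. The linearization is thus universal, and Theorem 1 gives $r+\dim\xi\ge n^\star(r)$.

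Conversely, let $\Sigma_r=(F,G,H)$. Its transfer function is nonzero with relative degree at least $r+1$, so $H,HF,\dots,HF^{r-1}$ are linearly independent. Complete $z_l=HF^{l-1}\eta$, $l=1,\dots,r$, to linear coordinates $(z,\xi)$. In these coordinates $\dot z_l=z_{l+1}$ for $l<r$, $\dot z_r=HF^r\eta$, and $v$ enters only $\dot\xi$.

For (1), the map $x\mapsto(y,\dots,y^{(r-1)})$ is a global diffeomorphism, and $y^{(r)}=u+\phi(x)$ for a known smooth $\phi$. Use this map as $z$, keep the equation for $\xi$, and put $u=HF^r\eta-\phi(x)$. The controlled agent is then globally equivalent to $\Sigma_r$. ∎

## IV. An Illustrative Example

Take the leader of the example in [1], for which $\chi=s^2+1$ and we may use $J=A$. Formula (7) gives
$$R_1=\frac{s}{s^2+1}-\frac1{s+1},\qquad R_2=\frac{s}{s^2+1}-\frac{s+1}{s^2+s+1}.$$

For $r=1$, the choice $\varepsilon=1/2$ gives
$$L=\frac{s-1}{2(s^2+1)(s+1)},\qquad\frac12+\operatorname{Re}L(\mathrm j\omega)=\frac{\omega^2}{2(1+\omega^2)}\ge0.$$
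For $r=2$ and $r=3$, the choice $\varepsilon=3/8$ gives
$$L=\frac{-3}{8(s^2+1)(s^2+s+1)},\qquad\frac12+\operatorname{Re}L(\mathrm j\omega)=\frac{(\omega^2-1/2)^2}{2(1-\omega^2+\omega^4)}\ge0.$$
Both satisfy (8), so they can be mixed on any leader-rooted digraph.

For $r=2$ on a known digraph, (10) gives the third-order compensator $-\varepsilon/[(s^2+1)(s+\gamma)]$, where first $\gamma$ and then $\varepsilon$ are chosen small. By Theorem 1, no time-invariant $2$-compensator of order three is universal.

For triple integrators, Corollary 1 gives the law
$$u_i=\xi_i,\qquad\dot\xi_i=-\xi_i-2x_{i,3}-x_{i,2}-x_{i,1}-\tfrac38v_i.$$
It has one state and tracks this second-order leader on every leader-rooted digraph.

The table compares compensator orders per agent.

| $(\nu,r)$ | $\nu(r+1)$, as in [1] | $\nu+r$ | Theorem 1 | Theorem 2(a) | Theorem 3 |
|---|---|---|---|---|---|
| $(2,2)$ | 6 | 4 | 4 | 3 | 3 |
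| $(2,3)$ | 8 | 5 | 4 | 4 | 3 |
| $(7,6)$ | 49 | 13 | 11 | 10 | 8 |

## V. Conclusion

For a neutrally stable leader with scalar output, we have found the least order of a graph-independent linear compensator that supplies $r$ exact derivatives from relative outputs. It is $\max\{r+1,\nu+1+\lfloor r/2\rfloor\}$ with constant gains and $\nu+1$ with synchronized periodic gains. For time-invariant compensators on a known digraph, we have found the least order of every agent on no cycle. We have also found the least total order when the components are symmetric and all $r_i<2\lfloor\nu/2\rfloor$. The least total order on a general known digraph remains open. The constructions use small gains, and we make no claim about their convergence rates.
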